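# Causal Meta-Mediation Analysis Without Ignorability: Identifying the Average Dose-Response Function Under Unrestricted Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal meta-mediation analysis (Wang, Yin, Li and Hong, 2020) learns the average dose-response function (DRF) of a mediator from many randomized trials whose treatments also affect the outcome directly. Its identification theorem assumes that each unit's DRF is independent of that unit's mediator. We remove this assumption by using variation in the mediator's baseline level across trials, although the baseline is itself confounded with the outcome. Individual DRFs may then be nonparametric and may depend arbitrarily on all other unit attributes, including the response to treatment. With unrestricted direct effects, the average DRF is identified exactly up to a linear term. One trial-level orthogonality condition determines that term. For polynomials of degree $P$, we show that $P+1$ baseline values suffice, whereas $P$ values can leave every coefficient unrestricted. We also give a closed-form estimator from summary statistics that is $\sqrt K$-consistent over $K$ trials with only two units per arm.

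## 1 Introduction

An online platform that wants to know what search quality is worth in revenue cannot assign search quality to its users. It can, however, examine many past A/B tests that happened to move it. Wang et al. (2020) formalized this idea as causal meta-mediation analysis (CMMA). They regress trial-level effects on the outcome on trial-level effects on the mediator and on trial characteristics. Their Theorem 1 shows that this recovers the average slope of the DRF despite unmeasured confounding and direct effects. They also indicate an extension to polynomials.

The theorem rests on *relaxed sequential ignorability* (RSI): within an arm, a user's DRF is independent of her mediator value. RSI fails if heavy searchers value search quality more than others do. It also fails if the users who react to a new feature are those for whom quality matters most. In the second case CMMA can have the wrong sign with unlimited data.

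The CMMA model contains information that its estimator discards. Each trial has a fixed effect that shifts every unit's mediator, which we call the *baseline*. It is not a valid instrument, because the outcome has a trial fixed effect too. We show that it nevertheless removes the selection bias when a treated unit is paired with a control unit from the same trial.

Our contributions are as follows.

1. We identify the average DRF without RSI, for polynomial, analytic and merely continuous individual DRFs. The baseline must vary, and it must be unrelated to the treatment being tested given observed trial descriptors. The identification theorem of Wang et al. is the lowest-order case of our result.
2. We determine what the assumptions contribute. The restriction on direct effects determines exactly one scalar. Our condition on baseline variation is necessary as well as sufficient. If baselines may be related to treatments, we find the sharp identified interval for an average slope.
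3. For polynomial DRFs, we construct an asymptotically normal, rate-optimal estimator from arm-level power sums. The trials need not be large.

## 2 Literature Review

### 2.1 Mediation Analysis and Heterogeneous Effects

RSI goes back to Small (2012). The multisite analysis of Reardon and Raudenbush (2013) similarly rules out within-site covariance between compliance and mediator effects. For a binary mediator, de Chaisemartin and Deeb (2026) instead use monotonicity and cross-site independence, and obtain an effect among compliers.

With a valid instrument, two-stage least squares recovers an average slope when the first-stage effect is homogeneous (Heckman and Vytlacil, 1998). When both stages have unrestricted random coefficients, the average slope is generally unidentified (Hoderlein et al., 2017).

The closest work in technique uses control functions (Florens et al., 2008; Imbens and Newey, 2009; Masten and Torgovitsky, 2014). We borrow its idea of holding a first-stage residual fixed, varying an instrument, and averaging. The count of $P+1$ instrument values for a polynomial appears in Masten and Torgovitsky. These papers require an instrument excluded from the outcome equation, as do the panel methods of Laage (2020) and Li (2021). D'Haultfœuille et al. (2024) relax exclusion for linear random-coefficient and single-index models within a monotone triangular system. In our setting neither source of variation is excluded, the treatment's first-stage coefficient is random, and the DRF may be nonparametric.

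### 2.2 Meta-Analysis

Orthogonality between direct effects and instrument strength is due to Kolesár et al. (2015) and Bowden et al. (2015). Bibaut et al. (2024) use it for many experiments of bounded size in a linear model with constant coefficients. Bibaut et al. (2023) handle direct effects through proxies, under a condition excluding effect heterogeneity across principal strata. Van der Laan et al. (2025) treat nonparametric structural functions, assuming exclusion and an additive error with mean zero in every arm. To our knowledge, no earlier result identifies the average DRF with both direct effects and unrestricted selection on individual DRFs.

We also use two classical devices. A second treated unit serves as a jackknife instrument (Angrist et al., 1999). A second control unit serves as a repeated measurement of the baseline (Kotlarski, 1967; Hausman et al., 1991).

## 3 Conceptual Framework

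We use the model of Wang et al., written for one randomly chosen trial
$$\mathcal T=(Z,\phi,\theta,D,n_0,n_1).$$
Here $Z$ is an observed vector describing the trial. It contains the trial characteristics $H$, which include an intercept. The scalars $\phi$ and $\theta$ are unobserved fixed effects, and $n_0,n_1\ge2$ are the arm sizes. The random distribution $D$ is the law of a unit's attributes $(M_i^*,Y_i^*,\mu_i,\tau_i,\gamma_i)$ in this trial. A fixed list of trials corresponds to drawing $\mathcal T$ uniformly from the list.

**Definition 1.** For $t\in\{0,1\}$, the potential mediator and outcome of unit $i$ are
$$M_i^{(t)}=\phi+t\tau_i+M_i^*,\qquad Y_i^{(t,m)}=\mu_i(m)+t\gamma_i+\theta+Y_i^*,$$
normalized by $\mu_i(0)=0$ and $\mathbb E M_i^*=\mathbb E Y_i^*=0$. In arm $t$ we observe $M_i=M_i^{(t)}$ and $Y_i=Y_i^{(t,M_i)}$.

The target is $\mu(m)=\mathbb E\mu_i(m)$. Write
$$V_i=M_i-\phi,\qquad \bar\tau=\mathbb E[\tau_i\mid\mathcal T],\qquad \bar\gamma=\mathbb E[\gamma_i\mid\mathcal T].$$

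Individual DRFs belong to a class $\mathcal F$, which is one of the following.

- $\mathcal P_P$ consists of polynomials of degree at most $P$, where $P\ge1$. We then write $\mu_i(m)=\sum_{p=1}^P\beta_{i,p}m^p$ and $\beta_p=\mathbb E\beta_{i,p}$.
- $\mathcal A$ consists of real functions that extend holomorphically, with polynomial growth, to a strip around the real axis. It includes logistic curves.
- $\mathcal C$ consists of continuous functions of polynomial growth.

We impose the following regularity conditions throughout. The matrix $\mathbb E HH^\top$ is invertible. For some constant $r$, we have $|\mu_i(m)|\le B_i(1+|m|)^r$; for $\mathcal A$, this holds on a strip common to all units. The variables $H,\phi,M_i^*,Y_i^*,\tau_i,\gamma_i,B_i$ have finite moments of all orders. For $\mathcal A$ and $\mathcal C$ we also require $\mathbb E e^{\epsilon|M_i^*|}<\infty$ for some $\epsilon>0$.

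Let $a,a'$ be two treated units and $c,c'$ two control units of the same trial. Let $O$ consist of $Z$ and these four units' values of $(M,Y)$. Unless stated otherwise, *identified* means determined by the law of $O$. In particular, $\phi$ is not treated as observed.

*Remark (CMMA without RSI).* Let $\zeta_i=\pm1$ with equal probability, and set $\mu_i(m)=(1-2\zeta_i)m$, $\tau_i=(1+\zeta_i)\bar\tau$ and $\gamma_i=0$. The average slope is $1$. Each trial's effect on the outcome is $-\bar\tau$, so CMMA converges to $-1$. Half of the units never respond to any treatment. Our formula returns $1$ in this example as soon as the baseline is nonconstant and independent of $\bar\tau$.

## 4 Identification

### 4.1 Random Assignment

**Assumption 1.** Given $\mathcal T$, the attributes of all units in both arms are i.i.d. with law $D$. The marginal law of $(M_i^*,Y_i^*,\mu_i)$ under $D$ is the same in every trial.

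This expresses random assignment to trials and to arms, as in Wang et al. It does not restrict dependence among a unit's five attributes.

### 4.2 Baseline Stability and Variation

The next two assumptions replace RSI.

**Assumption 2 (Stability).** Given $Z$, the baseline $\phi$ is independent of $D$.

This fits a platform where baselines drift for reasons unrelated to the feature being tested. It is automatic if $Z$ labels treatments and each treatment is rerun with the same law $D$. The outcome fixed effect $\theta$ may depend arbitrarily on both $\phi$ and $D$.

**Assumption 3 (Variation).** For almost every $z$, no nonzero member of $\mathcal F$ vanishes on the whole support of $\phi$ given $Z=z$.

For $\mathcal P_P$, this means at least $P+1$ support points. For $\mathcal A$, a support with a finite accumulation point suffices, so an arbitrarily short interval is enough. For $\mathcal C$, it means full support.

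### 4.3 Relevance Condition

Let $\tilde\tau=\bar\tau-H^\top\alpha$ be the population least-squares residual, where
$$\alpha=(\mathbb E HH^\top)^{-1}\mathbb E[H(M_a-M_c)].$$
Let $\chi(\omega)=\mathbb E e^{\mathrm i\omega V_c}$ and $\chi_D(\omega)=\mathbb E[e^{\mathrm i\omega V_a}\mid\mathcal T]$.

**Assumption 4.** (i) $\sigma^2:=\mathbb E\tilde\tau^2>0$. (ii) If $\mathcal F$ is $\mathcal A$ or $\mathcal C$, then $\mathbb P\{\chi_D(\omega)\ne\chi(\omega)\}>0$ for every $\omega\neq0$.

Part (i) follows from the relevance condition of Wang et al. Part (ii) excludes a frequency that no treatment affects. For example, it holds if $M_i^*$ is Gaussian and independent of $\tau_i$ within trials, and the pooled law of $\tau_i$ is nonlattice. Assumptions 3 and 4 concern only the distribution of observables.

### 4.4 Trial-Level Orthogonality

**Assumption 5.** $\kappa:=\mathbb E[\tilde\tau\bar\gamma]=0$.

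The trial-level conditional independence assumption of Wang et al. gives $\mathbb E[\bar\gamma\mid H,\bar\tau]=H^\top\pi$, which implies Assumption 5.

### 4.5 Identification of the Mediator DRF

In the polynomial case the result is explicit. For an integer $q\ge0$, put $e_q(u)=(1,u,\dots,u^q)^\top$ and
$$G_Z=\mathbb E[e_q(\phi)e_q(\phi)^\top\mid Z],\qquad L_Z(u,v)=e_q(u)^\top G_Z^{-1}e_q(v).$$
The inverse exists when $\phi$ has at least $q+1$ support points given $Z$. With $W=V_{a'}-H^\top\alpha$, define $\psi_j$ and $\lambda_r$ by
$$\sum_{j=0}^q\psi_jx^j=\mathbb E\Big[\mathbb E\big[W(Y_a-Y_c)\,L_Z(\phi,\,x-V_a-V_c)\mid Z\big]\Big],\qquad \lambda_r=-\mathbb E[W(-V_a)^r].\tag{1}$$

**Theorem 1.** *Consider Definition 1 under Assumptions 1–4.*

*(a) Among models satisfying these assumptions, the average DRFs compatible with the law of $O$ are exactly*
$$\{m\mapsto\mu(m)+bm:\ b\in\mathbb R\}.$$

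*(b) Under Assumption 5 as well, $\mu$ is identified on all of $\mathbb R$.*

*(c) Let $\mathcal F=\mathcal P_P$ and $q=P$. The quantities in (1) are identified, $\lambda_1=\sigma^2$, and*
$$\psi_j=\sum_{p=j+1}^P\binom pj\lambda_{p-j}\,\beta_p+\kappa\,\mathbf 1\{j=0\},\qquad 0\le j\le q.\tag{2}$$
*The equations for $j<P$ form a triangular system with diagonal entries $(j+1)\sigma^2$.*

*(d) Let $\mathcal F=\mathcal P_P$, and restrict attention to models with $\mathbb E[\beta_{i,P}\mid\mathcal T,M_i]=\beta_P$ in each arm. Then $P$ support points suffice in Assumption 3, and (a)–(c) hold with $q=P-1$. For $P=1$, Assumptions 2 and 3 can both be omitted.*

The proof is in Appendix A. Under Assumption 5, part (d) with $P=1$ gives $\beta_1=\mathbb E[\tilde\tau\,\mathrm{ATE}^Y]/\sigma^2$, where $\mathrm{ATE}^Y=\mathbb E[Y_a-Y_c\mid\mathcal T]$. This is the identification theorem of Wang et al. Parts (a)–(c) use no form of RSI. Part (a) also addresses their question about sensitivity to $H$: a poor choice of trial characteristics affects only the linear term.

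The argument turns on an exchange between the two units. Their outcome difference is free of $\theta$ and equals $R(\phi)$, where
$$R(u)=\mu_a(u+V_a)-\mu_c(u+V_c)+\gamma_a+Y_a^*-Y_c^*.$$
Selection bias arises because $\mu_a$ depends on $V_a$ and $\mu_c$ depends on $V_c$. Baseline variation lets us evaluate conditional means of $R$ at any argument. At $u=x-V_a-V_c$ we obtain
$$R(x-V_a-V_c)=\mu_a(x-V_c)-\mu_c(x-V_a)+\gamma_a+Y_a^*-Y_c^*.\tag{3}$$
Each DRF is now evaluated at a dose determined by the *other* unit, so it averages to $\mu$.

For linear DRFs this gives a simple correction to CMMA. Let $C_t$ be the covariance of $M$ and $Y$ within arm $t$ of a trial, and put
$$\Delta=\mathrm{ATE}^Y-\frac{\phi-\mathbb E[\phi\mid Z]}{\operatorname{Var}(\phi\mid Z)}\,\big(C_1-C_0+\bar\tau\,\mathrm{ATE}^Y\big).\tag{4}$$
Then $\mathbb E[\Delta\mid Z,D]=\beta_1\bar\tau+\bar\gamma$. The population CMMA regression therefore holds without RSI once $\Delta$ replaces $\mathrm{ATE}^Y$.

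### 4.6 Necessity of the Assumptions

Assumption 3 cannot be weakened, in any of the three classes.

**Theorem 2.** *Let $\Pi$ be a law with all moments finite, and suppose a nonzero member of $\mathcal F$ vanishes on its support. Then there are models with $\phi\sim\Pi$ that satisfy Assumptions 1, 2, 4 and 5, generate identical data at every trial size, and have different average DRFs.*

*For $\mathcal F=\mathcal P_P$, these models realize every $\beta\in\mathbb R^P$. If $\Pi$ has at most $P-1$ support points, every $(\beta_1,\dots,\beta_{P-1})$ is realized even under the restriction in Theorem 1(d).*

Appendix B proves this and also shows that Assumption 4(ii) cannot be omitted. Without Assumption 2, an average slope is still bounded.

**Theorem 3.** *Let $\mathcal F=\mathcal P_1$, and impose Assumptions 1, 4 and 5. Suppose $\phi$ has infinite support and $\mathbb Ee^{\epsilon|\beta_{i,1}|}<\infty$ for some $\epsilon>0$. Suppose each trial reveals $Z$ and the full law of $(M,Y)$ in both arms.*

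*Then the distribution function $F_\xi$ of $\xi_i=\beta_{i,1}-\beta_1$ is identified. Let $F_{\mathcal T}$ be the distribution function of the mediator in the treated arm, and put*
$$\rho^+=\int_0^1F_\xi^{-1}(u)F_{\mathcal T}^{-1}(u)\,du,\qquad \rho^-=\int_0^1F_\xi^{-1}(1-u)F_{\mathcal T}^{-1}(u)\,du.$$
*With $\beta^\circ=\mathbb E[\tilde\tau\,\mathrm{ATE}^Y]/\sigma^2$, the identified set for $\beta_1$ is exactly*
$$\Big[\beta^\circ-\sigma^{-2}\,\mathbb E\max(\tilde\tau\rho^-,\tilde\tau\rho^+),\ \ \beta^\circ-\sigma^{-2}\,\mathbb E\min(\tilde\tau\rho^-,\tilde\tau\rho^+)\Big].$$

The proof is in Appendix C. The interval has positive length whenever slopes are heterogeneous and the mediator is nondegenerate in each treated arm. Point identification then requires some further restriction, such as Assumption 2.

## 5 Estimation and Hypothesis Testing

### 5.1 Estimation

Let $\mathcal F=\mathcal P_P$, and let $Z$ take finitely many values. Each arm of each trial reports only
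$$S_{e,r}=\sum_iY_i^eM_i^r,\qquad e\in\{0,1\},\quad 0\le r\le 2P+1.$$

**Algorithm 1.**

1. For each trial, each $e\in\{0,1\}$ and each monomial $f$ of degree at most $2P+1$, average $(Y_a-Y_c)^ef(M_a,M_{a'},M_c,M_{c'})$ over all ordered pairs $a\ne a'$ and $c\ne c'$. The reported sums suffice, because within an arm $\sum_{i\ne j}Y_i^eM_i^rM_j^l=S_{e,r}S_{0,l}-S_{e,r+l}$.
2. Average these statistics over trials with the same $Z$. Use the results and the sample frequencies of $Z$ in place of population expectations.
3. Compute $\alpha$, then the polynomials $A_r$ from (6) and (7) in Appendix A. Compute $G_z$, $\psi_j$ and $\lambda_r$ by writing $V_i=M_i-\phi$ and replacing each power $\phi^r$ by $A_r(M_{c'})$.
4. Solve (2) with $\kappa=0$ for $j=P-1,\dots,0$, and return $\widehat\beta$.

**Theorem 4.** *Assume the conditions of Theorem 1(c) or 1(d), and let $\beta^\dagger=(\beta_1+\kappa/\sigma^2,\beta_2,\dots,\beta_P)$. Thus $\beta^\dagger=\beta$ under Assumption 5.*

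*(a) For $K\to\infty$ i.i.d. trials with any arm sizes $n_0,n_1\ge2$,*
$$\sqrt K(\widehat\beta-\beta^\dagger)\Rightarrow N(0,\Omega),$$
*and $\Omega$ is consistently estimable from the reported sums.*

*(b) If the assumptions hold for a fixed finite list of trials and all arm sizes diverge, then $\widehat\beta\to\beta^\dagger$ in probability.*

*(c) Under Assumptions 1–5, no estimator of $\beta$ from $K$ i.i.d. trials has error $o_{\mathbb P}(K^{-1/2})$ uniformly, whatever the arm sizes.*

The proof is in Appendix D.

### 5.2 Hypothesis Testing

Theorem 4(a) justifies Wald tests whenever the relevant block of $\Omega$ is nonsingular. Tests involving only $\beta_2,\dots,\beta_P$, including the test of linearity, remain valid when Assumption 5 fails. For $q=P$, equation (2) also implies $\psi_P=0$. The algorithm does not use this restriction, so it provides a specification test by the same delta-method argument.

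## 6 Conclusion

In the CMMA model, stable baseline variation can replace relaxed sequential ignorability. It identifies the average DRF up to a linear term under arbitrary selection and arbitrary direct effects, and trial characteristics are needed only for that term. The argument relies on the additive trial effects in Definition 1, and its precision will be poor when baselines barely vary. For $\mathcal A$ and $\mathcal C$ we have proved identification only. Nonparametric rates and empirical performance remain to be studied.

## Appendix A: Proof of Theorem 1

### A.1 Two lemmas

**Lemma 1 (Exchange).** *Under Assumption 1, let $w$ be $W$ or a bounded function of $V_{a'}$. For every $x$,*
$$\mathbb E[wR(x-V_a-V_c)]=\mathbb E\big[w\{\mu(x-V_c)-\mu(x-V_a)\}\big]+\mathbb E[w\bar\gamma].\tag{5}$$
*For $w=W$, the right side equals $\kappa-\mathbb E[W\mu(x-V_a)]$. Moreover, $\mathbb EW=0$ and $\mathbb E[WV_a]=\sigma^2$.*

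*Proof.* Given $\mathcal T$, the units $a,a',c$ are independent. Thus $\mu_a$ is independent of $(w,V_c)$, and $\mu_c$ is independent of $(w,V_a)$. Both random functions have conditional mean $\mu$. Also, $\gamma_a+Y_a^*-Y_c^*$ is conditionally independent of $w$, with conditional mean $\bar\gamma$. Multiplying (3) by $w$ and taking expectations gives (5).

We have $\mathbb E[W\mid\mathcal T]=\tilde\tau$, which has mean zero because $H$ contains an intercept. Hence $\mathbb EW=0$, $\mathbb E[W\bar\gamma]=\kappa$ and $\mathbb E[WV_a]=\mathbb E[\tilde\tau\bar\tau]=\sigma^2$. Finally, $V_c=M_c^*$ has the same law in every trial, so it is independent of $W$. This gives $\mathbb E[W\mu(x-V_c)]=0$. ∎

Let $v_r=\mathbb E(M_i^*)^r$. Define the Appell polynomials by $A_0=1$ and
$$A_r(m)=m^r-\sum_{l=0}^{r-1}\binom rl v_{r-l}A_l(m).\tag{6}$$

**Lemma 2 (Unobserved baseline).** *Suppose Assumption 1 holds.*

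*(i) Let $f$ be a polynomial and $e\in\{0,1\}$. The expectation $\mathbb E[(Y_a-Y_c)^ef(\phi,M_a,M_{a'},M_c)\mid Z]$ is unchanged when each power $\phi^r$ is replaced by $A_r(M_{c'})$. The $v_r$ are identified recursively by*
$$v_r=\mathbb E[(M_c-M_{c'})M_c^{r-1}]-\sum_{l=1}^{r-1}\binom{r-1}{l}v_{r-l}\,\mathbb EA_l(M_c).\tag{7}$$

*(ii) If $\mathbb Ee^{\epsilon|M_i^*|}<\infty$ for some $\epsilon>0$, the law of $(Z,\phi,V_a,V_{a'},V_c,Y_a-Y_c)$ is identified.*

*Proof.* The variable $V_{c'}$ is independent of $\mathcal T$ and the other three units jointly. The binomial theorem and induction in (6) give $\mathbb EA_r(u+V_{c'})=u^r$ for every $u$. This proves the replacement rule. Since $\mathbb EV_{c'}=0$,
$$\mathbb E[(M_c-M_{c'})M_c^{r-1}]=\mathbb E[V_c(\phi+V_c)^{r-1}]=\sum_{l=0}^{r-1}\binom{r-1}{l}v_{r-l}\,\mathbb E\phi^l .$$
Substituting $\mathbb E\phi^l=\mathbb EA_l(M_c)$ gives (7), whose right side uses only $v_1,\dots,v_{r-1}$.

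For (ii), the exponential moment implies that the $v_r$ determine $\chi$. It also makes $\chi$ analytic near the real axis, so its zeros are isolated. For any bounded function $g$ of $(Z,M_a,M_{a'},M_c,Y_a-Y_c)$,
$$\mathbb E[g\,e^{\mathrm i\omega M_{c'}}]=\chi(\omega)\,\mathbb E[g\,e^{\mathrm i\omega\phi}].$$
Division and continuity identify the last expectation for every $\omega$. This determines the joint law of $\phi$ and the arguments of $g$. ∎

### A.2 The linear ambiguity

For $b\in\mathbb R$, make the replacements
$$\mu_i(m)\to\mu_i(m)+bm,\quad \gamma_i\to\gamma_i-b\tau_i,\quad Y_i^*\to Y_i^*-bM_i^*,\quad\theta\to\theta-b\phi.\tag{8}$$
No observed value changes. Assumptions 1–4, the regularity conditions and the restriction in (d) are preserved. Hence every function listed in (a) is compatible with the data. It remains to exclude all others.

Given $\mathcal T$, the attributes of the four units have law $D^{\otimes4}$. Assumption 2 therefore implies that
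$$\phi\text{ is independent of }(D,\text{ the attributes of }a,a',c,c')\text{ given }Z.\tag{9}$$

### A.3 Polynomial DRFs

By Lemma 2(i), $G_Z$ is identified. Given $Z$, the integrands in (1) are of the form covered by that lemma. Hence all $\psi_j$ and $\lambda_r$ are identified.

The definition of $L_Z$ gives the reproducing property
$$\mathbb E[\phi^pL_Z(\phi,v)\mid Z]=v^p,\qquad 0\le p\le q,\quad v\in\mathbb R.$$
Write $R(u)=\sum_{p=0}^PR_pu^p$, where the $R_p$ depend only on the attributes of $a$ and $c$. Let $\mathcal G$ be the $\sigma$-field generated by $(Z,D,V_a,V_{a'},V_c)$, and put $s=x-V_a-V_c$. When $q=P$, (9) yields
$$\mathbb E[(Y_a-Y_c)L_Z(\phi,s)\mid\mathcal G]=\sum_{p}\mathbb E[R_p\mid\mathcal G]\,s^p=\mathbb E[R(s)\mid\mathcal G].\tag{10}$$

Under the restriction in (d), $R_P=\beta_{a,P}-\beta_{c,P}$ has mean zero given $(\mathcal T,V_a,V_{a'},V_c)$. The term $p=P$ then vanishes on both sides, so (10) holds with $q=P-1$. If also $P=1$, then $L_Z=1$ and $R(\phi)-R(s)=R_1(\phi-s)$. This difference has mean zero given $(\mathcal T,V_a,V_{a'},V_c)$, so (10) holds without Assumptions 2 and 3.

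Multiply (10) by $W$, take expectations, and apply Lemma 1:
$$\sum_{j=0}^q\psi_jx^j=\kappa-\sum_{p=1}^P\beta_p\,\mathbb E[W(x-V_a)^p].$$
Since $\lambda_0=0$ and $\lambda_1=\sigma^2$, comparing coefficients gives (2). The equations for $j=P-1,\dots,1$ determine $\beta_P,\dots,\beta_2$ without reference to $\kappa$. The equation for $j=0$ then determines $\sigma^2\beta_1+\kappa$. Together with (8), this proves (a)–(d) for polynomials.

To obtain (4), take $P=q=1$ and $x=\mathbb E[\phi\mid Z]$ in (10). Then
$$L_Z(\phi,s)=1-\frac{(\phi-\mathbb E[\phi\mid Z])(V_a+V_c)}{\operatorname{Var}(\phi\mid Z)}.$$
Independence of the two units gives $\mathbb E[(Y_a-Y_c)(V_a+V_c)\mid\mathcal T]=C_1-C_0+\bar\tau\,\mathrm{ATE}^Y$. By (3), $\mathbb E[R(s)\mid Z,D]=\beta_1\bar\tau+\bar\gamma$, as required.

### A.4 Analytic and continuous DRFs

Take two models satisfying Assumptions 1–4 with the same law of $O$. Denote their average DRFs by $\mu,\mu^\sharp$ and their values of $\mathbb E[\tilde\tau\bar\gamma]$ by $\kappa,\kappa^\sharp$. Put $\delta=\mu-\mu^\sharp$. By Lemma 2(ii), the models share the law of $(Z,\phi,V_a,V_{a'},V_c,Y_a-Y_c)$.

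*Step 1: the left side of (5) is the same in both models.* Fix $z$ outside a null set, so that the conditional laws agree, the conditional moments are finite, and (9) and Assumption 3 hold. For a real measurable $f$ of polynomial growth, define
$$h_f(u)=\mathbb E[f(V_a,V_{a'},V_c)R(u)\mid Z=z].$$
The growth bound and dominated convergence show that $h_f\in\mathcal F$; for $\mathcal A$, use Morera's theorem as well. By (9),
$$h_f(\phi)=\mathbb E[f(V_a,V_{a'},V_c)(Y_a-Y_c)\mid\phi,Z=z].$$
The two models' functions $h_f$ therefore agree almost surely at $\phi$. By continuity they agree on its conditional support, and by Assumption 3 they agree everywhere.

Let $g$ be continuous with compact support, and let $w$ be as in Lemma 1. For each fixed $u$, apply the preceding conclusion to $f=w\,g(u+V_a+V_c)$, treating real and imaginary parts separately. Then integrate over $z$ and $u$. Fubini's theorem and the substitution $x=u+V_a+V_c$ give
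$$\int\mathbb E[w\,g(u+V_a+V_c)R(u)]\,du=\int g(x)\,\mathbb E[wR(x-V_a-V_c)]\,dx.$$
Absolute integrability follows from (3) and the moment conditions. Both sides are thus common to the two models. The expectation on the right is continuous in $x$ and $g$ is arbitrary, which proves the claim.

*Step 2: $\delta$ is a polynomial.* Define a finite complex measure $\nu_w$ by
$$\int g\,d\nu_w=\mathbb E[w\{g(V_c)-g(V_a)\}].$$
It is common to the two models and has all moments finite. Its transform $\widehat\nu_w(\omega)=\int e^{\mathrm i\omega v}d\nu_w(v)$ is therefore smooth with bounded derivatives. Step 1 and (5) show that $\delta*\nu_w$ is constant. Hence the tempered distribution $\widehat\nu_w\widehat\delta$ is supported in $\{0\}$.

Fix $\omega_0\neq0$ and choose $w=e^{-\mathrm i\omega_0V_{a'}}-\overline{\chi(\omega_0)}$. Conditioning on $\mathcal T$ and using Assumption 4(ii),
$$\widehat\nu_w(\omega_0)=-\mathbb E|\chi_D(\omega_0)-\chi(\omega_0)|^2\ne0.$$
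So $\widehat\delta$ vanishes in a neighborhood of $\omega_0$. Thus $\widehat\delta$ is supported in $\{0\}$, and $\delta$ is a polynomial.

*Step 3: $\delta$ is linear.* Taking $w=W$ in Step 1 and Lemma 1 gives
$$-\mathbb E[W\delta(x-V_a)]=\kappa^\sharp-\kappa\qquad\text{for all }x.$$
If $\delta$ has degree $d\ge1$ and leading coefficient $b$, the left side has degree $d-1$ and leading coefficient $db\sigma^2$. Hence $d\le1$. Since $\delta(0)=0$,
$$\delta(m)=\frac{\kappa^\sharp-\kappa}{\sigma^2}\,m.$$
Together with (8), this proves (a). Under Assumption 5, $\kappa=\kappa^\sharp=0$, which proves (b). ∎

## Appendix B: Proof of Theorem 2

Let $Q\in\mathcal F$ be nonzero and vanish on the support of $\Pi$. Take $Z=H=1$, and draw $\phi\sim\Pi$ and $s\sim U[1,2]$ independently for each trial. For each unit, independently draw $M_i^*\sim N(0,1)$ and a fair coin $N_i\in\{0,1\}$. Set $\tau_i=(1-N_i)s$ and $\gamma_i=0$. For a polynomial $h$, define
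$$\mu_i(m)=N_ih(M_i^*)\{Q(m-M_i^*)-Q(-M_i^*)\},$$
$$\theta=\mathbb E[N_ih(M_i^*)Q(-M_i^*)],\qquad Y_i^*=N_ih(M_i^*)Q(-M_i^*)-\theta .$$

The regularity conditions and Assumptions 1, 2 and 5 hold. Assumption 4 holds because $\bar\tau=s/2$ and $\chi_D(\omega)=\chi(\omega)(1+e^{\mathrm i\omega s})/2$.

The mediators do not depend on $h$. Since $\tau_i=0$ whenever $N_i=1$, every outcome equals $N_ih(M_i^*)Q(\phi)=0$ almost surely. All choices of $h$ therefore give the same data.

Up to an additive constant, the average DRF is $\frac12\mathbb E[h(M_i^*)Q(m-M_i^*)]$. It is zero for $h=0$. For $h=1$ it is nonconstant, because $Q$ is nonconstant and Gaussian convolution is injective on functions of polynomial growth. This proves the first claim.

Now suppose $\Pi$ has at most $d$ support points, and choose $Q$ to be a polynomial of exact degree $d$. Taylor's formula gives
$$\mathbb E[h(M_i^*)Q(m-M_i^*)]=\sum_{r=0}^d\frac{Q^{(r)}(m)}{r!}\,\mathbb E[h(M_i^*)(-M_i^*)^r].$$
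The derivatives $Q^{(r)}$ form a basis of $\mathcal P_d$. The Gaussian moment matrix is nonsingular, so a suitable $h\in\mathcal P_d$ gives any prescribed values to the $d+1$ expectations. Every $(\beta_1,\dots,\beta_d)$ is thus attained. Taking $d=P$ and $d=P-1$ proves the remaining claims. In the second case $\beta_{i,P}=0$, so the restriction in Theorem 1(d) holds. ∎

*Assumption 4(ii) cannot be omitted.* Take $Z=H=1$. Let $\phi$ and $M_i^*$ be standard normal, and let $\tau_i=\bar\tau$ be uniform on $\{1,2\}$, all independent. Set $\gamma_i=0$ and
$$\mu_i(m)=\cos 2\pi(m-M_i^*)-\cos2\pi M_i^*,\quad Y_i^*=\cos2\pi M_i^*-e^{-2\pi^2},\quad \theta=e^{-2\pi^2}-\cos2\pi\phi .$$
All the other assumptions hold. Every outcome is zero, just as when $\mu_i=Y_i^*=\theta=0$. Yet $\mu(m)=e^{-2\pi^2}(\cos2\pi m-1)$.

## Appendix C: Proof of Theorem 3

We first identify $F_\xi$ by the moment argument of Beran and Hall (1992). The baseline $\phi$ is the control mean of $M$, so it is observed. A control outcome minus its arm mean equals $\xi_i\phi+\eta_i$, where
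$$\eta_i=\beta_{i,1}M_i^*+Y_i^*-\mathbb E[\beta_{i,1}M_i^*].$$
The law of $(\xi_i,\eta_i)$ is common to all trials. The $r$th central moment of control outcomes is therefore a fixed polynomial in $\phi$, whose coefficient of $\phi^r$ is $\mathbb E\xi_i^r$. Infinite support identifies this polynomial. The exponential moment ensures that these moments determine $F_\xi$.

Let $\rho=\operatorname{Cov}(\xi_a,M_a\mid\mathcal T)$. Definition 1 gives
$$\mathrm{ATE}^Y=\beta_1\bar\tau+\rho-\mathbb E[\xi_iM_i^*]+\bar\gamma.$$
Multiplying by $\tilde\tau$ and taking expectations,
$$\sigma^2\beta^\circ=\sigma^2\beta_1+\mathbb E[\tilde\tau\rho]+\kappa.\tag{11}$$
By the Hoeffding–Fréchet inequality, the covariance of two variables with given marginals lies between its values under the countermonotone and comonotone couplings. Thus $\rho^-\le\rho\le\rho^+$. With $\kappa=0$, (11) places $\beta_1$ in the stated interval.

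Conversely, let $\beta^\sharp$ lie in the interval. Apply (8) with $b=\beta^\sharp-\beta_1$. This preserves the data and $\xi_i$, and makes the average slope $\beta^\sharp$. Keep the resulting $\theta$ and the resulting law of $(M_i^*,Y_i^*,\beta_{i,1})$.

In each trial, couple this triple with a pair $(M,Y)$ having the observed treated-arm law, as follows. With probability $p$, use the extreme coupling of $(\xi_i,M)$ that maximizes $\tilde\tau\rho$. Otherwise use the one that minimizes it. Draw the remaining coordinates from their conditional laws given $\xi_i$ and given $M$, respectively. Choose $p\in[0,1]$ so that $\mathbb E[\tilde\tau\rho]=\sigma^2(\beta^\circ-\beta^\sharp)$. Finally, define
$$\tau_i=M-\phi-M_i^*,\qquad\gamma_i=Y-\beta_{i,1}M-\theta-Y_i^*.$$

This model reproduces both arm laws in every trial and satisfies Assumptions 1 and 4. The moment conditions hold because $Y-\theta$ has all moments finite. Equation (11), applied to the new model, gives $\kappa=0$. Hence $\beta^\sharp$ is attained. ∎

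## Appendix D: Proof of Theorem 4

Let $U_k$ collect the statistics from Step 1 for trial $k$, each multiplied by each indicator $\mathbf 1\{Z_k=z\}$. The choice $e=0$, $f=1$ gives the indicators themselves. Given the trial, each statistic averages identically distributed terms, so it is unbiased for the corresponding four-unit moment. The effect $\theta$ cancels from $Y_a-Y_c$. Jensen's inequality then gives $\mathbb E\|U_k\|^2<\infty$, whatever the arm sizes.

As polynomials in $\phi$ and the mediators, the integrands defining $G_z$, $\psi_j$ and $\lambda_r$ (for $r\le P$) have degrees at most $2q$, $2q+1$ and $P+1$. Replacing $\phi^r$ by $A_r(M_{c'})$ does not raise the degree. Equation (7) for $r\le2P+1$ also uses only degrees up to $2P+1$. Step 1 therefore supplies every required moment.

Steps 2–4 define a rational map $\Phi$ with $\widehat\beta=\Phi(\bar U)$, where $\bar U=K^{-1}\sum_kU_k$. Lemma 2(i) and (2) give $\Phi(\mathbb EU_k)=\beta^\dagger$. The only divisions are by $\mathbb P(Z=z)$, $\det\mathbb EHH^\top$, $\det G_z$ and $\lambda_1$. All are nonzero at $\mathbb EU_k$, so $\Phi$ is smooth near that point.

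(a) The $U_k$ are i.i.d. The central limit theorem and the delta method give the limit, with $\Omega=J\operatorname{Var}(U_k)J^\top$ and $J$ the Jacobian of $\Phi$ at $\mathbb EU_k$. The sample covariance of the $U_k$ and the Jacobian at $\bar U$ give a consistent estimator of $\Omega$.

(b) Apply the law of large numbers to the normalized power sums in each arm. Then $\bar U$ converges to its expectation under the uniform law on the list. Continuity of $\Phi$ gives the claim.

(c) Take $Z=H=1$. Let $\phi\sim N(0,1)$, $\bar\tau\sim U[1,2]$ and $\bar\gamma\sim N(0,1)$ be independent. Set
$$\tau_i=\bar\tau,\quad\gamma_i=\bar\gamma,\quad M_i^*=Y_i^*=0,\quad\mu_i(m)=bm,\quad\theta=-b\phi.$$
Assumptions 1–5 hold. At any arm sizes, a trial reveals exactly $(\phi,\bar\tau,b\bar\tau+\bar\gamma)$. Over $K$ trials, the Kullback–Leibler divergence between $b=0$ and $b=K^{-1/2}$ is $\mathbb E\bar\tau^2/2\le2$. By Le Cam's two-point argument, every estimator errs by at least $K^{-1/2}/2$ under one of these models, with probability bounded away from zero. ∎
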